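\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{{\bf R}}
\newcommand{\E}{{\bf E}}
\renewcommand{\P}{{\bf P}}
\newcommand{\Q}{{\bf Q}}
\newcommand{\F}{{\cal F}}
\newcommand{\HH}{{\cal H}}
\newcommand{\A}{{\cal A}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\EE}{{\cal E}}
\newcommand{\w}{\widehat}
\newcommand{\ww}{\widetilde}
\newcommand{\g}{\gamma}
\newcommand{\s}{\sigma}
\newcommand{\defi}{\stackrel{{\scriptscriptstyle\Delta}}{=}}
\newcommand{\pf}[1]{\par\medskip\noindent{\it #1.}\ }

\title{A sharp approximate certainty equivalence principle\\ for investment problems with unobservable drift}
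\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much an investor loses by inserting the conditional mean of an unobservable drift into Merton's formula. The gain of a strategy is the logarithm of the certainty equivalent of its discounted terminal wealth, starting from unit wealth. Suppose that the drift, the volatility and any side information are independent of the noise in the returns, and that the market price of risk is square integrable. For power utility with any relative risk aversion $\g>1$, the plug-in strategy then earns at least one fifth of the optimal gain. The law of the drift, the number of stocks and the horizon are arbitrary, as are closed convex constraints on the portfolio proportions that allow the riskless portfolio. We find the best constant for every $\g>1$, also under a bounded feedback from the returns to the drift. A more cautious plug-in strategy earns at least one quarter, and no strategy holding only the bond and the log-optimal fund guarantees more for all $\g$. Under cone constraints, we prove a similar sharp bound for the probability of missing a goal of at least twice the initial wealth.
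\end{abstract}

\section{Introduction}
This paper concerns an investor who trades a bond and $n$ stocks with prices
$dS_i(t)=S_i(t)[a_i(t)dt+\sum_j\s_{ij}(t)dw_j(t)]$ and who cannot see the vector $\ww a(t)$ of appreciation rates in excess of the interest rate. Suppose that the coefficients are independent of $w(\cdot)$. If they were observable, an investor with constant relative risk aversion $\g$ would hold the proportions $\g^{-1}(\s\s^\top)^{-1}\ww a(t)$; see Merton (1969) and Karatzas and Shreve (1998), Chapter 6. The certainty equivalence principle recommends keeping this formula and replacing $\ww a(t)$ by its conditional mean $\w a(t)$. We call the result the {\it plug-in strategy}. It requires a filter, but no control problem has to be solved.

The plug-in strategy is optimal for logarithmic utility. Kuwana (1995) showed that the principle fails for other utilities. The reason is that $\w a(t)$ moves with the prices, so the investor wants to hedge against its revisions; see Gennotte (1986) and Brennan (1998).

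Much subsequent work has sought the exact optimum. Lakner (1998) treated Gaussian drifts, Karatzas and Zhao (2001) a constant drift with a general prior, and Sass and Haussmann (2004) a hidden Markov chain. Dokuchaev (2005), which is our starting point, allowed a Gaussian drift to respond to the realized returns. He obtained the optimal strategy from a linear parabolic equation in $n+1$ space variables. These solutions replicate an optimal claim. Replication is generally unavailable when the portfolio is constrained or when the investor receives information other than prices. One is then led back to dynamic programming on the state space of the filter; see, e.g., Gabih, Kondakji and Wunderlich (2023) and Lleo and Runggaldier (2023).

It is therefore natural to ask how badly the principle can fail. Longo and Mainini (2017) computed the loss for one stock with a constant Gaussian drift. Haugh, Kogan and Wang (2006) used duality to bound the loss of a given strategy numerically in a given model. The H\"older inequality of duality theory (cf.\ Guasoni and Robertson (2012)) leads to a guarantee of the fraction $1/\g$ of the optimal gain, where the gain is the logarithm of the certainty equivalent. That guarantee vanishes as risk aversion grows, and it gives nothing for exponential utility. We know of no earlier guarantee that is uniform in the risk aversion and in the law of the drift.

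We prove such a guarantee and find its exact form. Let the drift, the volatility and the side information be independent of $w(\cdot)$, with a square integrable market price of risk. Then the plug-in strategy earns at least the fraction
\[
\frac1\g\quad\hbox{for }1<\g\le2,\qquad\qquad
\frac{\g^2}{\g^2+4(\g-1)^2}>\frac15\quad\hbox{for }\g\ge2
\]
of the optimal gain. The drift need not be Gaussian or Markovian, the market may be incomplete, and the proportions may be confined to any closed convex set containing zero. Both fractions are best possible, already for one stock and a Kalman filter with constant coefficients.

Three further results complete the picture.
\begin{itemize}
\item Using the risk aversion $\max(\g,2\g-2)$ in Merton's formula raises the uniform constant to $1/4$. No timing of the log-optimal fund guarantees more. A version of this bound holds for all utilities with relative risk aversion in a compact subinterval of $(1,\infty)$.
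\item Feedback from the returns to the drift, such as that in Dokuchaev (2005), enters the sharp constants through one Lipschitz constant $\Lambda\ge1$. The numbers $1/5$ and $1/4$ become $1/(1+(1+\Lambda)^2)$ and $1/(1+\Lambda)^2$. Thus, for $\g>1$, strong feedback can make the plug-in strategy arbitrarily inefficient, whereas learning alone cannot.
\item Take an independent drift, cone constraints, and a goal of at least twice the initial wealth. If some strategy misses the goal with probability $\varepsilon$, then the log-optimal strategy misses it with probability at most $\varepsilon^{1/4-o(1)}$ as $\varepsilon\to0$. The exponent is sharp.
\end{itemize}

The proof begins with the probability measure that is least favourable to the plug-in investor. Under this measure the returns may have a large drift, which another strategy could exploit. We remove part of that drift by an adapted shift of the return paths. Only a comparable shift of the noise is needed for this, so the cost in relative entropy is controlled, and the new measure is unfavourable to every strategy. The use of drifts to represent entropy is due to F\"ollmer (1985) and Bou\'e and Dupuis (1998); see also Lehec (2013). The idea of rescaling the drift comes from Chen (2023), who proved that $\lambda^{-1}\ln\E e^{\lambda F}$ is convex in $\lambda$ when $F$ is a convex function of a Gaussian vector. Proposition \ref{upper} below plays the role of that convexity in the presence of side information, constraints and feedback.

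\section{The model and definitions}
Fix $T>0$. For $h:[0,T]\to\R^n$, write $\|h\|\defi(\int_0^T|h(t)|^2dt)^{1/2}$ and $Ih(t)\defi\int_0^th(s)ds$. For a process $h$, a probability measure $\Q$ and a continuous semimartingale $M$, write
\[
\|h\|_\Q\defi\bigl(\E_\Q\|h\|^2\bigr)^{1/2},\qquad
\EE(h,M)\defi\exp\Bigl(\int_0^Th(t)^\top dM(t)-\frac12\|h\|^2\Bigr).
\]

\subsubsection*{The probability space and the observations}
Let $({\cal X},\A,\mu)$ be any probability space, with a filtration $\A_t\subseteq\A$. A point $\Theta\in{\cal X}$ collects all randomness other than the noise in the returns, and $\A_t$ is the part of it known at time $t$. We call $\A_t$ the side information; it may be trivial.

Let $\Omega$ be the set of pairs $(\Theta,Y)$ with $Y\in C([0,T];\R^n)$ and $Y(0)=0$. Let $\P_*$ be the product of $\mu$ and the Wiener measure, with expectation $\E_*$. Let ${\cal Y}_t$ be generated by $Y(s)$, $s\le t$. The full filtration and the investor's filtration are
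\[
\HH_t\defi\A\otimes{\cal Y}_t,\qquad \F_t\defi\A_t\otimes{\cal Y}_t.
\]
Stochastic calculus is carried out in their usual augmentations. We always choose versions of predictable processes that are predictable for the unaugmented filtrations.

\subsubsection*{The model for the coefficients}
The market price of risk $\theta(t)=\theta(t,\Theta,Y)$ is an $\HH_t$-predictable process in $\R^n$ with $\|\theta\|<\infty$ everywhere. Set $\Z\defi\EE(\theta,Y)$. The next two conditions are assumed throughout.

\begin{condition}\label{c1}
$\E_*\Z=1$, and $\E\|\theta\|^2<\infty$, where $\E$ is the expectation for the measure $d\P\defi\Z\,d\P_*$.
\end{condition}

\begin{condition}\label{c2}
There is a constant $\Lambda\ge1$ such that, for all $(\Theta,Y)\in\Omega$ and $h\in L_2([0,T];\R^n)$,
\[
\bigl\|h-[\theta(\cdot,\Theta,Y+Ih)-\theta(\cdot,\Theta,Y)]\bigr\|\le\Lambda\|h\|.
\]
\end{condition}

Under the historical measure $\P$, the process $w\defi Y-I\theta$ is an $\HH_t$-Wiener process, so it is independent of $\Theta$. Condition \ref{c2} says that a shift of $Y$ requires a shift of $w$ that is at most $\Lambda$ times as large. {\it If $\theta$ depends only on $(t,\Theta)$, then $\E_*\Z=1$ automatically, and Condition \ref{c2} holds with $\Lambda=1$.}

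The volatility $\s(t)=\s(t,\Theta)$ is an invertible $\A_t$-predictable $n\times n$ matrix, and the interest rate $r(t)$ is $\F_t$-predictable. Both have bounded paths. Put $\ww a\defi\s\theta$ and $a_i\defi r+\ww a_i$. The excess returns $d\ww R_i=dS_i/S_i-r\,dt$ are
\[
d\ww R(t)=\ww a(t)dt+\s(t)dw(t)=\s(t)dY(t).
\]
Thus the investor observes exactly the excess returns and the side information.

Let $\w\theta(t)=\E\{\theta(t)|\F_t\}$ denote the predictable projection of $\theta$, and put $\w a\defi\s\w\theta$. By L\'evy's theorem, the innovation process $\w w\defi Y-I\w\theta$ is an $\F_t$-Wiener process under $\P$.

\subsubsection*{The wealth and strategies}
Let $K\subseteq\R^n$ be a closed convex set with $0\in K$. For instance, $K$ may prohibit short sales and borrowing. The vector $\pi(t)$ lists the proportions of wealth held in the stocks. The initial wealth is $1$.

\begin{definition}
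The class $\Sigma$ of admissible strategies consists of the $K$-valued $\F_t$-predictable processes $\pi$ with $\|\s^\top\pi\|<\infty$ a.s. The discounted terminal wealth of $\pi$ is $\ww X(T,\pi)\defi\EE(\s^\top\pi,Y)$.
\end{definition}

\begin{definition}
The plug-in strategy with risk aversion $\Gamma>0$ is
\[
\w\pi_\Gamma(t)\defi\mathop{\rm argmax}_{x\in K}\Bigl\{x^\top\w a(t)-\frac\Gamma2|\s(t)^\top x|^2\Bigr\}.
\]
\end{definition}

The vector $\s^\top\w\pi_\Gamma$ is the projection of $\w\theta/\Gamma$ on $\s^\top K$, so $\w\pi_\Gamma\in\Sigma$. If $K=\R^n$, then $\w\pi_\Gamma=\Gamma^{-1}(\s\s^\top)^{-1}\w a$. The strategy $\w\pi_1$ is the log-optimal one.

\section{Problem statement and preliminary results}
For a continuous strictly increasing utility $U$ on $(0,\infty)$, define the {\it gain} of a strategy and the optimal gain by
\[
G_U(\pi)\defi\ln U^{-1}\bigl(\E U(\ww X(T,\pi))\bigr),\qquad G_U^*\defi\sup_{\pi\in\Sigma}G_U(\pi).
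\]
An infinite expected utility is assigned an infinite gain of the same sign. Holding the bond has gain $0$, and $G_U(\pi)/T$ is the riskless excess rate that the investor values as highly as $\pi$. For $U(x)=x^{1-\g}/(1-\g)$ we write $G_\g$ and $G_\g^*$, so that
\[
G_\g(\pi)=\frac1{1-\g}\ln\E\,\ww X(T,\pi)^{1-\g}.
\]
Our problem is to find the largest fraction of $G_\g^*$ that $\w\pi_\g$ is certain to earn. We do not need the supremum $G_\g^*$ to be attained.

\subsection*{Changes of measure}
Let ${\cal Q}$ be the set of probability measures $\Q$ that are equivalent to $\P$ and have finite relative entropy $D(\Q)\defi\E_\Q\ln(d\Q/d\P)$. The following fact is known; see F\"ollmer (1985) and L\'eonard (2012). Its short proof is included in the Appendix with all other proofs.

\begin{lemma}\label{drift}
Let $\Q\in{\cal Q}$, and let $M$ be a Wiener process under $\P$ for one of the filtrations $\F_t$, $\HH_t$. Then there is a process $\nu$, predictable for that filtration, such that $M-I\nu$ is a Wiener process under $\Q$ for that filtration and $\|\nu\|_\Q^2\le2D(\Q)$.
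\end{lemma}

Fix $\Gamma\ge1$, and set
\[
\w\varphi\defi\s^\top\w\pi_\Gamma,\qquad\eta\defi\Gamma\w\varphi,\qquad\zeta\defi\w\theta-\eta,\qquad J\defi\int_0^T\zeta^\top\w\varphi\,dt.
\]
The first order condition for the projection is
\begin{equation}\label{foc}
\zeta(t)^\top x\le\zeta(t)^\top\w\varphi(t)\qquad\forall x\in\s(t)^\top K.
\end{equation}
Taking $x=0$ shows that $J\ge0$. If $K$ is a cone, then $x=2\w\varphi(t)$ gives $J=0$. Without constraints, $\eta=\w\theta$ and $\zeta=0$.

For $\Q\in{\cal Q}$, let $\nu$ be given by Lemma \ref{drift} for $\w w$ and $\F_t$. Put
\begin{equation}\label{HN}
B\defi\w w-I\nu,\qquad v\defi\nu+\eta,\qquad H\defi\sqrt{2D(\Q)},\qquad N\defi\|v\|_\Q.
\end{equation}
Then $B$ is an $\F_t$-Wiener process under $\Q$, and
\begin{equation}\label{dY}
dY=(v+\zeta)dt+dB.
\end{equation}

\subsection*{Two estimates}
We bound the gain of the plug-in strategy from below, and the gain of every strategy from above, in terms of the same quantities $H$, $N$ and $\E_\Q J$.

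\begin{proposition}\label{lower}
Let $\bar k>0$, $\Gamma>\max(1,\bar k)$ and $j\defi\bar k/\Gamma$. Let $d\Q/d\P$ be proportional to $\ww X(T,\w\pi_\Gamma)^{-\bar k}$. Then $\Q\in{\cal Q}$, the numbers $N$ and $\E_\Q J$ are finite, and
\[
2\bar k\,G_{1+\bar k}(\w\pi_\Gamma)\ge(1-j)H^2+jN^2+j(1-\Gamma^{-1})(H-N)^2+2\bar k\,\E_\Q J.
\]
\end{proposition}

\begin{proposition}\label{upper}
Let $\Gamma\ge1$ and $\Q\in{\cal Q}$ be such that $N$ and $\E_\Q J$ are finite. Then, for all $k>0$ and $s\in[0,1]$,
\[
2k\,G^*_{1+k}\le\bigl(H+\Lambda(1-s)N\bigr)^2+ks^2N^2+2k\,\E_\Q J.
\]
\end{proposition}

For $s=1$, Proposition \ref{upper} is an ordinary duality bound. The new information lies in the range $s<1$, where the term $kN^2$ is exchanged for a term that does not grow with risk aversion.

\section{Main results: Sharp bounds for plug-in strategies}
For $\g>1$ and $\Lambda\ge1$, set $\rho\defi\min(\Lambda,\g-1)$ and
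\begin{equation}\label{cd}
c(\g,\Lambda)\defi\left[1+\frac{(\g-1)^2(1+\rho)^2}{\g\,(\g-1+\rho^2)}\right]^{-1},\qquad
d(\g,\Lambda)\defi\frac{\g-1+\rho^2}{(\g-1)(1+\rho)^2}.
\end{equation}
These constants satisfy
\[
c(\g,\Lambda)>\frac1{1+(1+\Lambda)^2},\qquad d(\g,\Lambda)>\frac1{(1+\Lambda)^2},
\]
and they converge to the right-hand sides as $\g\to\infty$.

\begin{theorem}\label{T1}
Let Conditions \ref{c1}--\ref{c2} hold, and let $\g>1$. Then
\[
G_\g(\w\pi_\g)\ge c(\g,\Lambda)\,G_\g^*.
\]
In particular, if $\Lambda=1$, then $G_\g^*\le5\,G_\g(\w\pi_\g)$ for every $\g>1$.
\end{theorem}

For $\g\le1+\Lambda$, both constants in (\ref{cd}) equal the elementary value $1/\g$, and Condition \ref{c2} is not used. The substance of the theorem is that the decay $1/\g$ stops at $\g=1+\Lambda$. Since $\w\pi_\g$ does not depend on the horizon, one strategy has this guarantee for all horizons up to $T$.

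A better guarantee is obtained by overstating the risk aversion. We give it for general utilities.

\begin{theorem}\label{T2}
Let Conditions \ref{c1}--\ref{c2} hold. Let $U\in C^2(0,\infty)$ satisfy $U'>0$ and
\[
1<\g\le-xU''(x)/U'(x)\le\bar\g<\infty\qquad\forall x>0.
\]
Put $\Gamma\defi(1+1/\rho)(\bar\g-1)$, where $\rho=\min(\Lambda,\g-1)$. Then
\[
G_U(\w\pi_\Gamma)\ge\frac{\g-1}{\bar\g-1}\,d(\g,\Lambda)\,G_U^*.
\]
\end{theorem}

For power utility and $\Lambda=1$, the prescription is $\Gamma=\max(\g,2\g-2)$. The two guarantees are then as follows.
\[
\begin{array}{c|ccccc}
\g&2&3&5&10&\to\infty\\\hline
c(\g,1)&1/2&9/25&25/89&25/106&1/5\\
d(\g,1)&1/2&3/8&5/16&5/18&1/4
\end{array}
\]

Neither constant can be improved, even in the linear model
\begin{equation}\label{lin}
d\ww a(t)=\alpha[\delta-\ww a(t)]dt+b\,d\ww R(t)+\beta\,dW(t).
\end{equation}
Here $\alpha,b,\beta$ are constant matrices and $\delta$ is a constant vector. The Gaussian vector $\ww a(0)$ and the Wiener processes $W$ and $w$ are independent. This is the model of Dokuchaev (2005) with constant coefficients, except that we allow $\beta$ to be degenerate.

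\begin{theorem}\label{T3}
Let $\g>1$, $\Lambda\ge1$ and $\varepsilon>0$. For each statement below there are a horizon $T$ and a market (\ref{lin}) in which it holds. This market has $\s$ equal to the identity, $r=0$, $K=\R^n$ and no side information. It satisfies Conditions \ref{c1}--\ref{c2} with the given $\Lambda$, and $G_\g^*>0$.
\begin{itemize}
\item[(i)] $n=1$, and $G_\g(\w\pi_\g)\le(c(\g,\Lambda)+\varepsilon)G_\g^*$.
\item[(ii)] $n=2$, and $G_\g(\pi)\le(d(\g,\Lambda)+\varepsilon)G_\g^*$ for every $\pi\in\Sigma$ of the form $\pi(t)=u(t)\w\pi_1(t)$ with a scalar process $u$.
\end{itemize}
If $\Lambda=1$, these markets can be chosen with $b=0$, so that $\ww a(\cdot)$ is independent of $w(\cdot)$.
\end{theorem}

Theorems \ref{T2} and \ref{T3}(ii) form a sharp approximate mutual fund theorem for unconstrained investors with power utility. The fraction $d(\g,\Lambda)$ is secured by a constant leverage on the log-optimal fund. No other leverage secures more, even if it is adapted, changes sign, and is tailored to the model and the horizon.

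The drifts in the extremal markets are not mean-reverting. We do not claim that the constants are best possible in narrower classes, such as time independent drifts.

\section{Special cases}
(i) {\it Independent drift.} Suppose that $\ww a(\cdot)$, the observable volatility $\s(\cdot)$ and the side information are jointly independent of $w(\cdot)$, and that $\E\|\s^{-1}\ww a\|^2<\infty$. Let $\Theta$ consist of their paths. By the Cameron--Martin formula, applied given $\Theta$, the pair $(\Theta,Y)$ has the law $\P$ of Section 2. Hence our results hold with $\Lambda=1$. This covers constant drifts with arbitrary square integrable priors, hidden Markov chains, Gaussian drifts with any memory, and expert opinions with independent errors.

\smallskip
(ii) {\it Kalman model with feedback.} Consider (\ref{lin}) with constant $\s$, and let $\Theta=(\ww a(0),W)$. Then
\[
\theta(t)=\theta_0(t,\Theta)+\int_0^t\s^{-1}e^{-\alpha(t-s)}b\s\,dY(s),
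\]
where $\theta_0$ is continuous in $t$ and the integral is defined pathwise by integration by parts. Given $\Theta$, this process is Gaussian under $\P_*$ with bounded mean and covariance. Novikov's condition on short intervals therefore gives $\E_*\Z=1$. Under $\P$, the drift solves a linear equation, so $\E\|\theta\|^2<\infty$.

If $b=0$, then $\Lambda=1$. If the eigenvalues of $\alpha$ have positive real parts, Plancherel's theorem gives Condition \ref{c2}, for every $T$, with
\[
\Lambda=\sup_{\omega\in\R}\bigl|{\rm Id}-\s^{-1}(i\omega\,{\rm Id}+\alpha)^{-1}b\s\bigr|,
\]
where $|\cdot|$ is the operator norm. For $n=1$ this is
\begin{equation}\label{L1}
\Lambda=\max(1,|1-b/\alpha|).
\end{equation}
So the constants $1/5$ and $1/4$ remain valid for $0\le b\le2\alpha$. One may also let $\A_t$ reveal $\ww a(0)$ and $W$ up to time $t$. The drift is then observable, and Theorem \ref{T1} bounds the value of intertemporal hedging in a market with predictable returns.

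\smallskip
(iii) {\it Exponential utility.} Let $K=\R^n$ and $\kappa>0$. Describe a strategy by the predictable vector $\Pi(t)$ of discounted amounts held in the stocks. Its profit is $V(t)=\int_0^t\Pi^\top d\ww R$, with certainty equivalent $C(\Pi)\defi-\kappa^{-1}\ln\E e^{-\kappa V(T)}$. The plug-in strategy is $\w\Pi\defi\kappa^{-1}(\s\s^\top)^{-1}\w a$.

\begin{corollary}\label{cara}
Under Conditions \ref{c1}--\ref{c2}, we have $C(\Pi)\le[1+(1+\Lambda)^2]\,C(\w\Pi)$ for every $\Pi$ whose profit process is bounded below by a constant.
\end{corollary}

(iv) {\it Risk aversion below one.} Theorem \ref{T1} has no counterpart in this range.

\begin{proposition}\label{small}
Let $0<\g<1$, $n=1$, $\s=1$, $K=\R$ and $T=\g/(1-\g)$. Let $\ww a$ be a time independent standard normal variable, independent of $w$, and let there be no side information. Then $G_\g(\w\pi_\g)<\infty=G_\g^*$.
\end{proposition}

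\section{Case of goal achieving}
We now take a step function as the utility, so the investor minimizes the probability of ending below a level $y$. With unobservable drift, this problem was studied by Karatzas (1997) and by Dokuchaev (2005), Section 6. Their solutions replicate a digital claim and depend on $y$ and $T$. We compare all strategies with the single strategy $\w\pi_1$. Its asymptotic optimality for the time needed to reach a distant goal, in games with known odds, goes back to Breiman (1961).

Set $\ell(x)\defi\sqrt{2\ln(1/x)}$ for $x\in(0,1]$, and $\ell(0)\defi\infty$.

\begin{theorem}\label{T4}
Let Conditions \ref{c1}--\ref{c2} hold, and let $K$ be a closed convex cone. Then, for all $y\ge2$ and $\pi\in\Sigma$,
\[
\ell\Bigl(\P\bigl(\ww X(T,\pi)<y\bigr)\Bigr)\le(1+\Lambda)\Bigl[\ell\Bigl(\P\bigl(\ww X(T,\w\pi_1)<y\bigr)\Bigr)+7\Bigr].
\]
For no $\Lambda\ge1$ can the factor $1+\Lambda$ be reduced, even if $7$ is replaced by another constant that depends only on $\Lambda$.
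\end{theorem}

Thus, if some strategy fails with probability $\varepsilon$, then $\w\pi_1$ fails with probability at most $\varepsilon^{(1+\Lambda)^{-2}-o(1)}$ as $\varepsilon\to0$. For given $\Lambda$, the term $o(1)$ is uniform in the market, the horizon and the goal. For $y>2$, the inequality extends to nonnegative wealth processes that may hit zero: move a fraction of the initial wealth to the bond, and let this fraction tend to zero.

\section{Appendix: Proofs}
We write $k\defi\g-1$, $p\defi1/\g$ and $q\defi1-p$. For a predictable $h$ and $m>0$, set
\[
h^{[m]}(t)\defi h(t)\,\mathbb{I}_{\{\int_0^t|h|^2ds<m^2\}}.
\]
Then $\|h^{[m]}\|\le m$ everywhere, and $h^{[m]}=h$ on $\{\|h\|<m\}$. If $M$ is a Wiener process, then $\EE(h,M)$ has expectation at most $1$, with equality when $\|h\|$ is bounded. Jensen's inequality gives
\begin{equation}\label{DV}
\ln\E e^\xi\ge\E_\Q\xi-D(\Q)
\end{equation}
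whenever $\Q\in{\cal Q}$ and the negative part of $\xi$ is $\Q$-integrable.

\pf{Proof of Lemma \ref{drift}}
The density process $Z$ of $\Q$ in the given filtration is strictly positive, as are its left limits. By the Kunita--Watanabe decomposition of its continuous martingale part, $d[Z,M]=Z_-\nu\,dt$ for a predictable $\nu$ with $\|\nu\|<\infty$ a.s. The theorems of Girsanov and L\'evy show that $M-I\nu$ is a Wiener process under $\Q$. Applying (\ref{DV}) to $\xi=\ln\EE(\nu^{[m]},M)$ gives $0\ge\frac12\|\nu^{[m]}\|_\Q^2-D(\Q)$. Let $m\to\infty$. $\Box$

\pf{Proof of Proposition \ref{lower}}
Write $\w X=\ww X(T,\w\pi_\Gamma)$. Since $dY=(\eta+\zeta)dt+d\w w$, we have
\begin{equation}\label{lnX}
\bar k\ln\w X=j\int_0^T\eta^\top d\w w+\frac j2\|\eta\|^2+A,\qquad
A\defi\frac j2(1-\Gamma^{-1})\|\eta\|^2+\bar kJ\ge0.
\end{equation}
Equivalently, $\w X^{-\bar k}e^A=\EE(-\eta,\w w)^j$. It follows that $\w X^{-\bar k}$ has a finite moment of order $1/j>1$. Hence $\Q$ is well defined and belongs to ${\cal Q}$. It also follows that $\E_\Q e^A<\infty$. So $\|\eta\|_\Q$ and $\E_\Q J$ are finite, and $N$ is finite by Lemma \ref{drift}.

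By the definition of $\Q$, we have $\bar kG_{1+\bar k}(\w\pi_\Gamma)=D(\Q)+\bar k\E_\Q\ln\w X$. Substitute $d\w w=\nu\,dt+dB$ in (\ref{lnX}), and use $2\eta^\top\nu+|\eta|^2=|v|^2-|\nu|^2$. With $x\defi\|\nu\|_\Q$, this gives
\[
2\bar kG_{1+\bar k}(\w\pi_\Gamma)=H^2+j\bigl[N^2-x^2+(1-\Gamma^{-1})\|\eta\|_\Q^2\bigr]+2\bar k\E_\Q J.
\]
Here $\|\eta\|_\Q\ge|N-x|$, and $x\le H$ by Lemma \ref{drift}. The function $-x^2+(1-\Gamma^{-1})(N-x)^2$ is nonincreasing for $x\ge0$. Replacing $x$ by $H$ in it completes the proof. $\Box$

\medskip
The next proposition is the only place where Condition \ref{c2} enters the estimates.

\begin{proposition}\label{shift}
Let $h$ be $\F_t$-predictable, with $\|h\|$ bounded on $\Omega$. Define $\tau:\Omega\to\Omega$ by $\tau(\Theta,Y)\defi(\Theta,Y+Ih)$.
\begin{itemize}
\item[(i)] There is an $\HH_t$-predictable $\ww h$ with $\|\ww h\|\le\Lambda\|h\|$ such that, for all measurable $g\ge0$,
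\[
\E g=\E\bigl[(g\circ\tau)\,\EE(-\ww h,w)\bigr].
\]
\item[(ii)] Let $\Gamma\ge1$, $\Q\in{\cal Q}$, $\pi\in\Sigma$ and $X=\ww X(T,\pi)$. Then, in the notation (\ref{HN}),
\[
\E_\Q\bigl[(X\circ\tau)\,e^{-J}\EE(-v-h,B)\bigr]\le1.
\]
\end{itemize}
\end{proposition}

\pf{Proof}
For each $t$, the map $\tau$ is measurable from $\F_t$ to $\F_t$ and from $\HH_t$ to $\HH_t$. So composition with $\tau$ preserves both kinds of predictability.

Under the probability measure $\EE(-h,Y)d\P_*$, the process $Y+Ih$ is an $\HH_t$-Wiener process. It is therefore independent of $\Theta$, which still has the law $\mu$. Hence
\begin{equation}\label{CM}
\E_*g=\E_*\bigl[(g\circ\tau)\,\EE(-h,Y)\bigr]
\end{equation}
for all measurable $g\ge0$. In particular, composition with $\tau$ preserves null sets and convergence in probability. Approximation by simple integrands now gives
\begin{equation}\label{comp}
\EE(\varphi,Y)\circ\tau=\EE(\varphi\circ\tau,Y+Ih)\quad\hbox{a.s.}
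\end{equation}
for every predictable $\varphi$ with $\|\varphi\|<\infty$ a.s. We shall also use the algebraic identity
\begin{equation}\label{alg}
\EE(\varphi,M+I\psi)\,\EE(-\psi,M)=\EE(\varphi-\psi,M).
\end{equation}

Put $\ww h\defi h-(\theta\circ\tau-\theta)$. Condition \ref{c2}, applied at each point of $\Omega$, gives $\|\ww h\|\le\Lambda\|h\|$. By (\ref{comp}) and (\ref{alg}),
\[
(\Z\circ\tau)\,\EE(-h,Y)=\EE(\theta\circ\tau-h,Y)=\EE(\theta-\ww h,Y)=\Z\,\EE(-\ww h,w).
\]
Thus (i) is (\ref{CM}) applied to $g\Z$.

For (ii), let $\varphi\defi(\s^\top\pi)\circ\tau$. This process is $\F_t$-predictable, and it takes values in $\s(t)^\top K$ because $\tau$ does not change $\s$. By (\ref{comp}), (\ref{dY}) and (\ref{foc}),
\[
X\circ\tau=\EE\bigl(\varphi,B+I(v+h)\bigr)\exp\int_0^T\zeta^\top\varphi\,dt\le\EE\bigl(\varphi,B+I(v+h)\bigr)e^J.
\]
By (\ref{alg}), the random variable in (ii) is at most $\EE(\varphi-v-h,B)$, whose $\Q$-expectation is at most $1$. $\Box$

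\pf{Proof of Proposition \ref{upper}}
Let $\pi\in\Sigma$ and $X=\ww X(T,\pi)$. Apply Proposition \ref{shift} with $h=-(1-s)v^{[m]}$. The variable $\ln\EE(-v-h,B)$ is $\Q$-integrable, with mean $-\frac12\|v+h\|_\Q^2$. By part (ii) and Jensen's inequality, the positive part of $\ln(X\circ\tau)$ is $\Q$-integrable and
\[
\E_\Q\ln(X\circ\tau)\le\tfrac12\|v+h\|_\Q^2+\E_\Q J.
\]
Next, apply Lemma \ref{drift} to $w$ and the full filtration $\HH_t$. Under $\Q$, the process $w$ has a drift $\lambda$ with $\|\lambda\|_\Q\le H$. Therefore $\ln\EE(-\ww h,w)$ is $\Q$-integrable, and
\[
D(\Q)-\E_\Q\ln\EE(-\ww h,w)=\tfrac12H^2+\E_\Q\int_0^T\ww h^\top\lambda\,dt+\tfrac12\|\ww h\|_\Q^2\le\tfrac12\bigl(H+\|\ww h\|_\Q\bigr)^2.
\]
Moreover, $\|\ww h\|_\Q\le\Lambda(1-s)N$.

Let $\xi\defi-k\ln(X\circ\tau)+\ln\EE(-\ww h,w)$. By part (i), $\ln\E e^\xi=\ln\E X^{-k}=-kG_{1+k}(\pi)$. Now (\ref{DV}) and the last two displays give
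\[
2kG_{1+k}(\pi)\le\bigl(H+\Lambda(1-s)N\bigr)^2+k\|v+h\|_\Q^2+2k\E_\Q J.
\]
As $m\to\infty$, we have $\|v+h\|_\Q\to sN$ by dominated convergence. $\Box$

\medskip
It remains to compare two functions of $(H,N)$. Set
\[
C_0\defi(1+\rho)^2+(q-p\rho)^2/q.
\]
The identity $k(1+\rho)^2+(k-\rho)^2=\g(k+\rho^2)$ shows that
\begin{equation}\label{cC}
c(\g,\Lambda)=\frac{k+\rho^2}{kC_0}.
\end{equation}

\begin{proposition}\label{quad}
For $H,N\ge0$, let $\Psi\defi\min_{s\in[0,1]}\{(H+\Lambda(1-s)N)^2+ks^2N^2\}$. Then
\begin{equation}\label{two}
c(\g,\Lambda)\Psi\le pH^2+qN^2+q^2(H-N)^2,\qquad d(\g,\Lambda)\Psi\le\frac{H^2+\rho N^2}{1+\rho}.
\end{equation}
\end{proposition}

\pf{Proof}
If $\Lambda\ge k$, then $\rho=k$, both constants equal $p$, and $s=1$ gives the result. So let $\rho=\Lambda<k$. We may assume that $(H,N)\ne(0,0)$.

Suppose that $kN\ge\rho H$. Then $s=\rho(H+\rho N)/((k+\rho^2)N)$ lies in $[0,1]$, and this choice gives
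\[
\Psi\le\frac k{k+\rho^2}(H+\rho N)^2.
\]
The second inequality in (\ref{two}) follows from $(H+\rho N)^2\le(1+\rho)(H^2+\rho N^2)$. For the first, write
$H+\rho N=(1+\rho)(pH+qN)+(q-p\rho)(H-N)$. The Cauchy--Schwarz inequality yields
\[
(H+\rho N)^2\le C_0\bigl[(pH+qN)^2+q(H-N)^2\bigr]=C_0\bigl[pH^2+qN^2+q^2(H-N)^2\bigr],
\]
and we use (\ref{cC}).

Suppose now that $z\defi N/H<\rho/k$, and take $s=1$. The right-hand sides of (\ref{two}), divided by $H^2+kN^2$, are
\[
p+\frac{q^2(1-z)^2}{1+kz^2}\qquad\hbox{and}\qquad\frac{1+\rho z^2}{(1+\rho)(1+kz^2)}.
\]
Both decrease on $[0,1]$. At $z=\rho/k<1$, the choice of $s$ in the previous case is $s=1$. So at that point the two functions are at least $c(\g,\Lambda)$ and $d(\g,\Lambda)$ respectively, and the same holds for smaller $z$. $\Box$

\pf{Proof of Theorem \ref{T1}}
Take $\Q$ from Proposition \ref{lower} with $\bar k=k$ and $\Gamma=\g$, so that $j=1-\Gamma^{-1}=q$. Write $c=c(\g,\Lambda)$, and recall that $c\le1$ and $J\ge0$. Propositions \ref{lower}, \ref{quad} and \ref{upper} give
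\[
2kG_\g(\w\pi_\g)\ge c\Psi+2k\E_\Q J\ge c\,(\Psi+2k\E_\Q J)\ge2kc\,G_\g^*.\qquad\Box
\]

\pf{Proof of Theorem \ref{T2}}
The function $U$ is bounded above and is an increasing concave transform of the power utility with risk aversion $\g$. The power utility with risk aversion $\bar\g$ is an increasing concave transform of $U$. By Jensen's inequality, $G_{\bar\g}\le G_U\le G_\g$; this is the comparison of Pratt (1964).

Take $\Q$ from Proposition \ref{lower} with $\bar k=\bar\g-1$ and the stated $\Gamma$. This is allowed because $\Gamma>\bar k$ and $\Gamma\ge\g>1$. Here $j=\rho/(1+\rho)$. Write $d=d(\g,\Lambda)$; since $\rho\le k$, we have $d\le1$. The same three propositions give
\[
G_{\bar\g}(\w\pi_\Gamma)\ge\frac{H^2+\rho N^2}{2\bar k(1+\rho)}+\E_\Q J\ge\frac{kd}{\bar k}\Bigl(\frac\Psi{2k}+\E_\Q J\Bigr)\ge\frac{kd}{\bar k}\,G_\g^*.\qquad\Box
\]

\pf{Proof of Theorem \ref{T3}}
{\it The markets.} Let $\rho>0$, $f\ge1$ and $T>2$. Let $x,z$ be real numbers such that
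\begin{equation}\label{xz}
x-(1+\rho)z=1.
\end{equation}
We construct a market with one stock and $\s=1$ in which
\begin{equation}\label{filt}
d\w a=(f-\w a)dt+(1+\rho)dY,\qquad\w a(0)=fx.
\end{equation}
If $\rho\le1$, take the drift
\[
d\ww a=(f+\rho\ww a)dt+\sqrt{1-\rho^2}\,dW,
\]
with $\ww a(0)$ normal with mean $fx$ and variance $1+\rho$. It is independent of $w$. The Riccati equation $g'=2\rho g+1-\rho^2-g^2$ for the conditional variance has the constant solution $1+\rho$. Hence the Kalman filter is (\ref{filt}); see Liptser and Shiryaev (2001), Chapter 10. If $\rho>1$, let $\ww a$ itself solve (\ref{filt}). This is (\ref{lin}) with $\alpha=1$, $b=1+\rho$ and $\beta=0$.

By Section 5 and (\ref{L1}), in both cases Conditions \ref{c1}--\ref{c2} hold with the constant $\max(1,\rho)$. From now on, $\rho=\min(\Lambda,k)$. The constants in $O(\cdot)$ do not depend on $f$ or $T$.

\smallskip
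{\it A good strategy.} Since $\w a\,dt=dY-d\w w$, equation (\ref{filt}) reads $d\w a=f\,dt+\rho\,dY+d\w w$. Let $\chi(t)\defi\min(1,t,T-t)$ and $\psi\defi-\rho\chi-\chi'$. Integration by parts gives $\int_0^T\chi\,d\w a+\int_0^T\chi'\w a\,dt=0$, that is,
\begin{equation}\label{gauss}
\int_0^T\psi\,dY=f\int_0^T\chi\,dt+\int_0^T(\chi-\chi')\,d\w w.
\end{equation}
Under $\P$, this variable is normal with mean $f(T-1)$ and variance $T+2/3$. Also, $\|\psi\|^2=\rho^2T+O(1)$. The deterministic strategy $f\psi/(k+\rho^2)$ has lognormal wealth, and computing its gain gives
\begin{equation}\label{bench}
G_\g^*\ge\frac{f^2T}{2(k+\rho^2)}+O(f^2).
\end{equation}

{\it An unfavourable measure.} By martingale representation and Girsanov's theorem, the density of $\P$ with respect to $\P_*$ on $\F_T$ is $\EE(\w a,Y)$. Define $d\Q/d\P\defi\EE(fz,Y)/\EE(\w a,Y)$. Then $B(t)=Y(t)-fzt$ is an $\F_t$-Wiener process under $\Q$. By (\ref{xz}) and (\ref{filt}),
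\[
\w a(t)=fx+\xi(t),\qquad\xi(t)\defi(1+\rho)\int_0^te^{s-t}dB(s).
\]
Under $\Q$, the process $\xi$ is centred, with variance at most $(1+\rho)^2/2$. Further,
\begin{equation}\label{dens}
\ln\frac{d\Q}{d\P}=\int_0^T(fz-\w a)\,dB+\frac12\|fz-\w a\|^2,
\end{equation}
so $2D(\Q)=f^2T(z-x)^2+O(T)$.

\smallskip
{\it Statement (i).} We have $\E_\Q\ln\ww X(T,\w\pi_\g)=f^2T(pxz-\frac12p^2x^2)+O(T)$. By (\ref{DV}),
\[
2kG_\g(\w\pi_\g)\le2D(\Q)+2k\E_\Q\ln\ww X(T,\w\pi_\g)=f^2T\bigl[(z-px)^2+qx^2\bigr]+O(T).
\]
Constraint (\ref{xz}) can be written as $(q-p\rho)x-(1+\rho)(z-px)=1$. The minimum of the bracket under this constraint is $1/C_0$. Choose the minimizing pair $(x,z)$, and let $f=T\to\infty$. By (\ref{bench}) and (\ref{cC}), the upper limit of $G_\g(\w\pi_\g)/G_\g^*$ is at most $c(\g,\Lambda)$.

\smallskip
{\it Statement (ii).} Take $x=0$ and $z=-1/(1+\rho)$. Add a second stock with independent noise and the known constant drift $\sqrt f$. Conditions \ref{c1}--\ref{c2} and estimate (\ref{bench}) remain valid. Define $\Q$ as before, now with the drift vector $(fz,0)^\top$ for $Y$. Then
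\[
\w\pi_1=\w a=(\xi,\sqrt f)^\top,\qquad 2D(\Q)=f^2z^2T+O(fT).
\]
Let $\bar v(t)$ be the orthogonal projection of $(fz,0)^\top$ on the line spanned by $\w a(t)$. Then $|\bar v|^2\le fz^2\xi^2$. If $\pi=u\w a$, then $\pi^\top dY=\pi^\top(\bar v\,dt+dB)$. By (\ref{alg}), $\ww X(T,\pi)\EE(-\bar v,B)=\EE(\pi-\bar v,B)$. Jensen's inequality gives
\[
\E_\Q\ln\ww X(T,\pi)\le\tfrac12\|\bar v\|_\Q^2=O(fT),
\]
uniformly in $u$. By (\ref{DV}), $2kG_\g(\pi)\le f^2T/(1+\rho)^2+O(fT)$. Divide by (\ref{bench}), and let $f=T\to\infty$. $\Box$

\pf{Proof of Corollary \ref{cara}}
For large $k$, the process $1+\kappa V/k$ is bounded away from zero. It is therefore the discounted wealth of some $\pi^k\in\Sigma$. By bounded convergence, $kG_{1+k}(\pi^k)\to\kappa C(\Pi)$ as $k\to\infty$. On the other hand,
\[
\ww X(T,\w\pi_{1+k})^{-k}\to\exp\Bigl(-\int_0^T\w\theta^\top dY\Bigr)=\exp\Bigl(-\kappa\int_0^T\w\Pi^\top d\ww R\Bigr)\quad\hbox{a.s.}
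\]
Fatou's lemma gives $\limsup_k kG_{1+k}(\w\pi_{1+k})\le\kappa C(\w\Pi)$. Now pass to the limit in Theorem \ref{T1}. $\Box$

\pf{Proof of Proposition \ref{small}}
Here $\w a(t)=Y(t)/(1+t)$. The density of $\P$ with respect to $\P_*$ on $\F_T$ is
\[
\bar\Z=\EE(\w a,Y)=(1+T)^{-1/2}\exp\frac{Y(T)^2}{2(1+T)}.
\]
Since $pT=1+T$, the variable $\bar\Z^p$ is a constant multiple of $\exp(Y(T)^2/(2T))$. So $x_m\defi\E_*\min(\bar\Z^p,m)\to\infty$. By martingale representation, $X_m=\min(\bar\Z^p,m)/x_m$ is the discounted terminal wealth of an admissible strategy. We have $\E X_m^{1-\g}=\E_*\bar\Z X_m^{1-\g}\ge x_m^\g$, hence $G_\g^*=\infty$.

For the plug-in strategy,
\[
\E\,\ww X(T,\w\pi_\g)^{1-\g}=\E_*\Bigl[\bar\Z^p\exp\Bigl(-\tfrac12(p-1)^2\|\w a\|^2\Bigr)\Bigr].
\]
Condition on the bridge $Y(t)-tY(T)/T$, which is independent of $Y(T)$ under $\P_*$. The factor $\bar\Z^p$ cancels the density of $Y(T)$ up to a constant. The quantity $\|\w a\|^2$ is a nonnegative quadratic polynomial in $Y(T)$ with a positive deterministic leading coefficient. So the conditional expectation is bounded by a constant. $\Box$

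\medskip
For Theorem \ref{T4} we need a standard consequence of H\"older's inequality.

\begin{proposition}\label{hold}
Let $M$ be a Wiener process under a measure $\Q_1$. Let $h$ be predictable with $\|h\|\le\Delta$, where $\Delta$ is a constant, and let $d\Q_2=\EE(h,M)d\Q_1$. Then $\ell(\Q_1(A))\le\ell(\Q_2(A))+\Delta$ for every event $A$, and the same holds with $\Q_1$ and $\Q_2$ interchanged.
\end{proposition}

\pf{Proof}
We may assume that $0<\Delta<l\defi\ell(\Q_1(A))<\infty$. For $u>1$, we have $\E_{\Q_1}\EE(h,M)^u\le e^{u(u-1)\Delta^2/2}$. Hence $\Q_2(A)\le\Q_1(A)^{1-1/u}e^{(u-1)\Delta^2/2}$. With $u=l/\Delta$, the right-hand side is $e^{-(l-\Delta)^2/2}$. The symmetry holds because $d\Q_1/d\Q_2=\EE(-h,M-Ih)$. $\Box$

\pf{Proof of Theorem \ref{T4}}
Take $\Gamma=1$. Since $K$ is a cone, $J=0$, and $\w X\defi\ww X(T,\w\pi_1)=1/\EE(-\eta,\w w)$. Put
\[
X\defi\ww X(T,\pi),\qquad l_0\defi\ell(\P(\w X<y)),\qquad l_y\defi\ell(1/y),\qquad l\defi(l_0^2+l_y^2)^{1/2}.
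\]
We may assume that $l_0<\infty$. Let $d\Q/d\P$ be proportional to $\min(1,y/\w X)$. The expectation of this minimum is at least $\P(\w X<y)$. Therefore $\Q\in{\cal Q}$ and
\begin{equation}\label{bd}
\frac{d\Q}{d\P}\le e^{l_0^2/2},\qquad\w X\,\frac{d\Q}{d\P}\le e^{l^2/2}.
\end{equation}

{\it The size of the drift.} With $v$ and $B$ from (\ref{HN}), we have
\[
\exp\Bigl(\int_0^Tv^\top dB+\frac12\|v\|^2\Bigr)=\EE(\nu,\w w)\,\w X.
\]
By (\ref{bd}), the $\Q$-expectation of this variable is at most $e^{l^2/2}$. Let $u\in(0,1)$. Apply H\"older's inequality to this variable and to $\EE(-uv,B)$, with the weights $u/(1+u)$ and $1/(1+u)$. The stochastic integrals cancel, and we obtain
\[
\E_\Q\exp\frac{u(1-u)\|v\|^2}{2(1+u)}\le\exp\frac{ul^2}{2(1+u)}.
\]
Take $m\defi l+5$ and $u\defi(m^2-l^2)/(2m^2)\le1/2$. Markov's inequality gives
\begin{equation}\label{tail}
\Q(\|v\|\ge m)\le\exp\Bigl(-\frac{(m^2-l^2)^2}{12m^2}\Bigr)\le e^{-25/12}<\frac14.
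\end{equation}

{\it The shift.} Let $s\defi(l_y-\ell(1/2))/m$. Since $y\ge2$, we have $s\in[0,1)$. Apply Proposition \ref{shift} with $h=-(1-s)v^{[m]}$. As $l\le l_0+l_y$,
\[
\|h\|\le m-l_y+\ell(1/2)\le l_0+7.
\]
Let $A\defi\{\|v\|<m,\ X\circ\tau\ge y\}$. On $\{\|v\|<m\}$, the processes $v+h$ and $sv^{[m]}$ coincide, and so do their stochastic integrals. Proposition \ref{shift}(ii) therefore shows that $A$ has probability at most $1/y$ under the measure $\EE(-sv^{[m]},B)d\Q$. By Proposition \ref{hold}, $\ell(\Q(A))\ge l_y-sm=\ell(1/2)$, that is, $\Q(A)\le1/2$.

Together with (\ref{tail}), this gives $\Q(X\circ\tau<y)\ge1/4$. By (\ref{bd}), $\P(X\circ\tau<y)\ge e^{-l_0^2/2}/4$. Finally, Propositions \ref{shift}(i) and \ref{hold} yield
\[
\ell(\P(X<y))\le\ell(\P(X\circ\tau<y))+\Lambda(l_0+7)\le l_0+\ell(1/4)+\Lambda(l_0+7)\le(1+\Lambda)(l_0+7).
\]

{\it Sharpness.} Use the market (\ref{filt}) with $\rho=\Lambda$, $x=0$ and $z=-1/(1+\Lambda)$, and the measure $\Q$ from (\ref{dens}). Take $y=2$, fix $T>2$, and let $f\to\infty$. The law of $(B,\xi)$ under $\Q$ does not depend on $f$, and
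\[
\ln\w X=fz\int_0^T\xi\,dt+\int_0^T\xi\,dB-\frac12\|\xi\|^2.
\]
The first integral is a centred nondegenerate normal variable, so $\Q(\w X<2)\to1/2$. By (\ref{dens}), $f^{-2}\ln(d\Q/d\P)\to z^2T/2$ in $\Q$-probability. It follows that
\[
\limsup_{f\to\infty}f^{-1}\ell(\P(\w X<2))\le\frac{\sqrt T}{1+\Lambda}.
\]
Now choose $t_0$ so that the event $A_0\defi\{\int_0^T\psi\,dY\ge t_0\}$ has $\P_*(A_0)=1/3$. The number $t_0$ does not depend on $f$. The claim $X=\frac12+\frac32\mathbb{I}_{A_0}$ has $\E_*X=1$, so it is replicated by an admissible strategy. By (\ref{gauss}),
\[
\lim_{f\to\infty}f^{-1}\ell(\P(X<2))=\frac{T-1}{\sqrt{T+2/3}}.
\]
The ratio of this limit to $\sqrt T/(1+\Lambda)$ tends to $1+\Lambda$ as $T\to\infty$. Hence no smaller factor is possible. $\Box$

\subsection*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

M. Bou\'e, P. Dupuis, A variational representation for certain functionals of Brownian motion, {\it Ann. Probab.} {\bf 26} (1998), 1641--1659.

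L. Breiman, Optimal gambling systems for favorable games, {\it Proc. Fourth Berkeley Symp. Math. Statist. Probab.} {\bf 1} (1961), 65--78.

M.J. Brennan, The role of learning in dynamic portfolio decisions, {\it European Finance Rev.} {\bf 1} (1998), 295--306.

W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv:2311.08351 (2023).

N. Dokuchaev, Optimal solution of investment problems via linear parabolic equations generated by Kalman filter, {\it SIAM J. Control Optim.} {\bf 44} (2005), 1239--1258; arXiv:0804.4522.

H. F\"ollmer, An entropy approach to the time reversal of diffusion processes, in {\it Stochastic Differential Systems}, Lecture Notes in Control and Inform. Sci. {\bf 69}, Springer, 1985, 156--163.

A. Gabih, H. Kondakji, R. Wunderlich, Power utility maximization with expert opinions at fixed arrival times in a market with hidden Gaussian drift, arXiv:2301.06847 (2023).

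G. Gennotte, Optimal portfolio choice under incomplete information, {\it J. Finance} {\bf 41} (1986), 733--749.

P. Guasoni, S. Robertson, Portfolios and risk premia for the long run, {\it Ann. Appl. Probab.} {\bf 22} (2012), 239--284.

M.B. Haugh, L. Kogan, J. Wang, Evaluating portfolio policies: a duality approach, {\it Oper. Res.} {\bf 54} (2006), 405--418.

I. Karatzas, Adaptive control of a diffusion to a goal and a parabolic Monge--Amp\`ere type equation, {\it Asian J. Math.} {\bf 1} (1997).

I. Karatzas, S.E. Shreve, {\it Methods of Mathematical Finance}, Springer, New York, 1998.

I. Karatzas, X. Zhao, Bayesian adaptive portfolio optimization, in {\it Option Pricing, Interest Rates and Risk Management}, Cambridge University Press, 2001.

Y. Kuwana, Certainty equivalence and logarithmic utilities in consumption/investment problems, {\it Math. Finance} {\bf 5} (1995), 297--310.

P. Lakner, Optimal trading strategy for an investor: the case of partial information, {\it Stochastic Process. Appl.} {\bf 76} (1998), 77--97.

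J. Lehec, Representation formula for the entropy and functional inequalities, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 49} (2013), 885--899.

C. L\'eonard, Girsanov theory under a finite entropy condition, in {\it S\'eminaire de Probabilit\'es XLIV}, Springer, 2012, 429--465.

R.S. Liptser, A.N. Shiryaev, {\it Statistics of Random Processes. I. General Theory}, 2nd ed., Springer, Berlin, 2001.

S. Lleo, W.J. Runggaldier, On the separation of estimation and control in risk-sensitive investment problems under incomplete observation, arXiv:2304.08910 (2023).

M. Longo, A. Mainini, Welfare effects of information and rationality in portfolio decisions under parameter uncertainty, arXiv:1709.04387 (2017).

R. Merton, Lifetime portfolio selection under uncertainty: the continuous-time case, {\it Rev. Econom. Statist.} {\bf 51} (1969), 247--257.

J.W. Pratt, Risk aversion in the small and in the large, {\it Econometrica} {\bf 32} (1964), 122--136.

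J. Sass, U.G. Haussmann, Optimizing the terminal wealth under partial information: the drift process as a continuous time Markov chain, {\it Finance Stoch.} {\bf 8} (2004), 553--577.

\endgroup
\end{document}
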